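\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Proof}{\noindent{\bf\underline{Proof}.}\ }
\newcommand{\fine}{~~\rule{1mm}{2mm}\par\medskip}

\title{Traction control of a wave equation with convolution memory: equivalence with the elastic system and the critical time}
\author{Claude}
\date{Autonomous unpublished manuscript}

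\begin{document}
\maketitle

\begin{abstract}
We study a wave equation with a real scalar convolution memory, controlled by a square integrable traction on a part of the boundary. The Maxwell--Boltzmann equation with a locally absolutely continuous kernel is included. To the kernel we attach an integer $\kappa(T)\ge0$, which does not depend on the body and vanishes outside a locally finite set of times. We prove that the system with memory is exactly controllable at time $T$ if and only if, at the same time, controls of class $H_0^{\kappa(T)}$ steer the wave equation to every target with $\kappa(T)$ additional derivatives. When $\kappa(T)=0$ the two control operators differ only by isomorphisms, whether or not the systems are controllable. If the relaxation modulus is completely monotone with finite initial slope then $\kappa\equiv0$. In this case the viscoelastic and the elastic body have exactly the same control times, the critical one included.
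\end{abstract}

\section{Introduction}

This paper concerns the equation with persistent memory
\begin{equation}\label{eq:sys}
w''=\Delta w+2aw'+\frac{\mathrm d}{\mathrm dt}\int_0^tM(t-s)w(s)\dd s ,
\end{equation}
where $w=w(x,t)$ and $x\in\Omega\subseteq\RR^d$. Let $\gamma_0$ be the boundary trace and $\gamma_1$ the exterior normal derivative. The control $f$ enters through the conditions
\begin{equation}\label{eq:bc}
w(0)=w'(0)=0,\qquad \gamma_0w=0\ \text{ on }\Gamma_0,\qquad \gamma_1w=f\ \text{ on }\Gamma_1 .
\end{equation}
We compare it with the \emph{associated wave equation} $u''=\Delta u$, under the same conditions.

Eq.~(\ref{eq:sys}) contains the two usual forms of the equation of viscoelasticity. The first is
\begin{equation}\label{eq:K}
w''=\Delta w+bw+\int_0^tK(t-s)w(s)\dd s,\qquad K\in L^1_{\rm loc}[0,\infty),
\end{equation}
for which $a=0$ and $M(t)=b+\int_0^tK$. The second is the Maxwell--Boltzmann equation, controlled by the physical traction $f_1$:
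\begin{equation}\label{eq:N}
w''=\Delta w+N*\Delta w,\qquad \gamma_1w+N*\gamma_1w=f_1\ \text{ on }\Gamma_1,\qquad N\in W^{1,1}_{\rm loc}[0,\infty).
\end{equation}
Indeed, let $R+N+N*R=0$. Solving (\ref{eq:N}) for $\Delta w$ (the MacCamy trick) gives (\ref{eq:sys}) with $2a=-R(0)$, $M=-R'$ and $f=f_1+R*f_1$. The map $f_1\mapsto f$ is an isomorphism of the space of square integrable controls.

Our standing assumptions are the following.
\begin{enumerate}
\item $\Omega$ is a bounded Lipschitz region, $\Gamma_1$ is relatively open in $\partial\Omega$ and $\Gamma_0=\partial\Omega\setminus\Gamma_1$. The two parts may touch, and $\Gamma_0$ may be empty.
\item $a\in\RR$, and $M\in L^1_{\rm loc}[0,\infty)$ is real and independent of $x$.
\end{enumerate}

Let $A$ be the Laplacian in $L^2(\Omega)$ with the homogeneous boundary conditions in (\ref{eq:bc}). Its form domain is $H^1_{\Gamma_0}(\Omega)=\{v\in H^1(\Omega):\gamma_0v=0\text{ on }\Gamma_0\}$. We put
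\[
U=L^2(\Gamma_1),\qquad H_r=\operatorname{dom}(I-A)^{r/2},\qquad E_r=H_{r+1}\times H_r ,
\]
where $H_r=(H_{-r})'$ for $r<0$. So $E_0=H^1_{\Gamma_0}(\Omega)\times L^2(\Omega)$ is the energy space. The control operators
\[
\Lambda f=(u(T),u'(T)),\qquad \Lambda_Vf=(w(T),w'(T))
\]
are continuous from $L^2(0,T;U)$ to $E_{-1}$ (see Sect.~\ref{s:memory}). In general they do not take values in $E_0$.

\begin{Definition}\rm
The system with memory is \emph{controllable at time $T$} if $\im\Lambda_V\supseteq E_0$. For an integer $j\ge0$, the wave equation is \emph{controllable of order $j$ at time $T$} if $\Lambda\big(H^j_0(0,T;U)\big)\supseteq E_j$. When $j=0$ we call it simply \emph{controllable}.
\end{Definition}

Geometric conditions for the controllability of the wave equation are in \cite{LT}. The result that we improve is due to Pandolfi.

\begin{Theorem}[\cite{P18}]\label{t:old}
Let $\partial\Omega$ be of class $C^2$, $\Gamma_0\ne\emptyset$, $\overline\Gamma_0\cap\overline\Gamma_1=\emptyset$, and let $K$ be continuous. Let $T_0$ be twice the circumradius of $\Omega$. Assume that for every $T>T_0$ the wave equation is controllable, and that Eq.~(\ref{eq:K}) is controllable in $L^2(\Omega)\times H^{-1}(\Omega)$ by Dirichlet controls on $\Gamma_1$. Then Eq.~(\ref{eq:K}) is controllable by traction at every time $T>T_0$.
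\end{Theorem}

This is a sufficient condition. It gives no information at the critical time, i.e.\ at the infimum of the control times, nor on bodies that are not exactly controllable. We give a necessary and sufficient condition at every time, and we describe the reachable set in every geometry.

The statements use an integer that is computed from $a$ and $M$ alone. Let $p$ be the locally integrable solution of the first equation below, and define $h$ by the second (see Sect.~\ref{s:memory} for existence and convergence):
\begin{equation}\label{eq:ph}
2p=M+a^2+1*(2ap+p*p),\qquad h(t)=e^{-at}\sum_{n\ge1}\frac{(-t)^{n-1}}{n!}\,p^{*n}(t).
\end{equation}

\begin{Definition}\rm
The \emph{index} $\kappa(T)$ is the dimension of the space of the solutions $\alpha\in W^{1,1}(0,T)$ of
\begin{equation}\label{eq:index}
\alpha'(t)+\frac12\int_0^T\sgn(t-s)\,h(|t-s|)\,\alpha(s)\dd s=0,\qquad \alpha(0)=\alpha(T)=0 .
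\end{equation}
\end{Definition}

Our results are the following three theorems.

\begin{Theorem}\label{t:main}
Let $T>0$. The system with memory is controllable at time $T$ if and only if the wave equation is controllable of order $\kappa(T)$ at time $T$.
\end{Theorem}

\begin{Theorem}\label{t:equiv}
Let $\kappa(T)=0$. There exist an isomorphism $J$ of $L^2(0,T)$ and a $2\times2$ matrix $G$ of even entire functions with $\det G=1$, both depending only on $a$, $M$ and $T$, such that for every $\Omega$ and $\Gamma_1$
\begin{equation}\label{eq:equiv}
\Lambda_V=G\big(\sqrt{-A}\,\big)\,\Lambda\,J .
\end{equation}
Here $J$ acts on the time variable. The operator $G(\sqrt{-A})$ is an isomorphism of every $E_r$. Its norm and that of its inverse have bounds independent of $\Omega$, $\Gamma_1$ and $r$.
\end{Theorem}

\begin{Theorem}\label{t:index}
The index has the following properties.
\begin{enumerate}
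\item\label{i:count} For every $T_1>0$,
\[
\sum_{0<T\le T_1}\kappa(T)\le\frac{T_1^2}{4}\Big(\int_0^{T_1}|h(t)|\dd t\Big)^2 .
\]
So a bounded interval contains only finitely many times with $\kappa(T)\ne0$.
\item\label{i:cm} Consider Eq.~(\ref{eq:N}) with a completely monotone relaxation modulus of finite initial slope, i.e.
\begin{equation}\label{eq:cm}
1+\int_0^tN(s)\dd s=\int_{[0,\infty)}e^{-rt}\dd m(r),
\end{equation}
where $m$ is a probability measure with finite first moment. Then $\kappa(T)=0$ for every $T>0$.
\item\label{i:all} For every integer $n\ge0$ there is an equation (\ref{eq:K}), with $K$ real analytic, such that $\kappa(\pi)=n$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{c:times}
If the system with memory is controllable at time $T$, so is the wave equation. If the wave equation is controllable at time $T$, then the system with memory is controllable at every larger time, and also at time $T$ if $\kappa(T)=0$. Under condition (\ref{eq:cm}), Eq.~(\ref{eq:N}) and the wave equation have the same set of control times.
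\end{Corollary}

\begin{Remark}\rm
We add some comments on the statements.
\begin{itemize}
\item Corollary~\ref{c:times} contains Theorem~\ref{t:old} (see also Remark~\ref{r:closure}). The assumptions on the Dirichlet problem, on the smoothness of the boundary and on the continuity of $K$ are not needed.
\item Condition (\ref{eq:cm}) holds for the Maxwell and Zener materials and for every Prony sum with positive coefficients. No smallness is required.
\item Theorem~\ref{t:equiv} does not assume controllability. It transfers approximate controllability, controllability with loss of derivatives and the corresponding costs (Corollary~\ref{c:cost}). Theorem~\ref{t:normal} describes the reachable set also when $\kappa(T)\neq0$.
\item The condition $\kappa(T)=0$ cannot be removed from Theorem~\ref{t:equiv}. At the critical time, it is necessary and sufficient for the controllability of a string and of a three dimensional ball (Sect.~\ref{s:examples}).
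\item As in \cite{P18}, we assign the pair $(w(T),w'(T))$. We do not claim that the body can be kept at rest after time $T$.
\end{itemize}
\end{Remark}

Most of the earlier work concerns Dirichlet controls and uses either smallness of the memory or a compactness and uniqueness argument. See \cite{Kim,P15,P17}, the survey \cite{Psurvey} and the book \cite{Pbook}. In particular, \cite{P15} shows that for Dirichlet controls and smooth kernels the memory does not change the infimum of the control times (compare Remark~\ref{r:dir}). For traction on a string see \cite{P13} and the paper of Negrescu quoted in \cite{P18}.

Our proofs use no compactness in the space variable. They rest on a factorization in the time variable, for which we borrow several classical ideas. Lemma~\ref{l:sub} is a form of the subordination principle in \cite[Sect.~4]{Pruss}. The series in (\ref{eq:ph}) is Lagrange's, and its probabilistic counterpart is Kendall's identity, see \cite{BKKK}. Eq.~(\ref{eq:index}) is a differentiated form of the equation used by Krein in inverse spectral theory \cite{Krein54}. The chain of derivatives in Lemma~\ref{l:chain} is modelled on the structure of the kernel of a Wiener--Hopf operator \cite{Krein58}. For the use of smooth controls to reach smooth targets see \cite{EZ}.

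Sect.~\ref{s:wave} treats the wave equation and Sect.~\ref{s:memory} the control operator of the system with memory. Theorems~\ref{t:main} and~\ref{t:equiv} are proved in Sect.~\ref{s:proof}. Theorem~\ref{t:index} and Corollary~\ref{c:times} are proved in Sect.~\ref{s:index}. Examples are in Sect.~\ref{s:examples}.

\subsection{Notations}

All the spaces are real, and are complexified when transforms are taken. We put
\[
\cA=\sqrt{-A},\qquad C(t)=\cos t\cA,\qquad S(t)=\int_0^tC(s)\dd s,\qquad H_\infty=\bigcap_rH_r,\qquad H_{-\infty}=\bigcup_rH_r .
\]
The operator $B\in\mathcal L(U,H_{-1})$ is defined by $\langle Bf,v\rangle=\int_{\Gamma_1}f\,\gamma_0v\dd\Gamma$. The weak form of (\ref{eq:sys})--(\ref{eq:bc}) is
\begin{equation}\label{eq:abs}
w''=Aw+2aw'+(M*w)'+Bf,\qquad w(0)=w'(0)=0 .
\end{equation}
The proofs of Theorems~\ref{t:main} and~\ref{t:equiv} use only that $A$ is selfadjoint and nonpositive and that $B\in\mathcal L(U,H_{-1})$.

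Functions defined on an interval are extended by zero, $*$ is the convolution on $\RR$, and $g^{*n}$ is the convolution of $n$ copies of $g$. For such functions a prime denotes the derivative inside the interval, while $\partial$ is the derivative of distributions on $\RR$. We write
\[
\hat g(\lambda)=\int_0^\infty e^{-\lambda t}g(t)\dd t,\qquad \tilde g(\mu)=\int_\RR e^{-i\mu t}g(t)\dd t,\qquad \check g(t)=g(-t).
\]
The control time is $T$, and
\[
\ell=T/2,\qquad \kappa=\kappa(T).
\]

\section{Preliminary results on the wave equation}\label{s:wave}

Let $n\in\mathbb Z$ and let $X\in H^n(\RR;U)$ be even with compact support. We define $[X]\in H_{-\infty}$ by
\[
\langle[X],v\rangle=\tfrac12\langle X,B^*C(\cdot)v\rangle,\qquad v\in H_\infty .
\]
This makes sense because the $j$-th derivative of $t\mapsto B^*C(t)v$ is bounded by a multiple of $\|v\|_{H_{j+1}}$. If $n\ge0$ then $[X]=\int_0^\infty C(t)BX(t)\dd t$.

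Let $\alpha$ be a real even distribution with compact support. Then $\alpha*\cos(\mu\,\cdot)=\tilde\alpha(\mu)\cos(\mu\,\cdot)$, and the spectral theorem gives
\begin{equation}\label{eq:module}
[\alpha*X]=\tilde\alpha(\cA)[X].
\end{equation}
We introduce the spaces
\[
\cH^n=\{X\in H^n(\RR;U):\ X\text{ is even},\ \operatorname{supp}X\subseteq[-\ell,\ell]\},\qquad \cR_n=\{[X]:X\in\cH^n\}.
\]
They decrease as $n$ increases. We say that the integer $n$ is \emph{good} if $H_n\subseteq\cR_n$.

The first lemma is the familiar splitting of a control into its odd and even parts about the midpoint of the time interval.

\begin{Lemma}\label{l:wave}
There is a map $\mathcal S_0:f\mapsto(X_1,X_2)$, which is an isomorphism of $H_0^j(0,T;U)$ onto $\cH^{j+1}\times\cH^j$ for every integer $j\ge0$, such that
\[
\Lambda f=G_0(\cA)\begin{pmatrix}[X_1]\\ {}[X_2]\end{pmatrix},\qquad
G_0(\mu)=\begin{pmatrix}\cos\mu\ell&\mu^{-1}\sin\mu\ell\\-\mu\sin\mu\ell&\cos\mu\ell\end{pmatrix}.
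\]
The wave equation is controllable of order $j$ at time $T$ if and only if $j$ and $j+1$ are good.
\end{Lemma}
\Proof Put $F(t)=f(\ell-t)$, $X_1(t)=\int_t^\infty(F-\check F)$ and $X_2=F+\check F$. The inverse map is given by $F=(X_2-\partial X_1)/2$, so $\mathcal S_0$ is an isomorphism. The addition formulas give
\[
\Lambda f=\int_{-\ell}^\ell\begin{pmatrix}S(\ell+t)\\C(\ell+t)\end{pmatrix}BF(t)\dd t
=G_0(\cA)\int_{-\ell}^\ell\begin{pmatrix}S(t)\\C(t)\end{pmatrix}BF(t)\dd t .
\]
The second component of the last integral is $[X_2]$. The first is $[X_1]$, by an integration by parts. The final statement follows because $G_0(\cA)$ is an isomorphism of every $E_r$.\fine

\begin{Lemma}\label{l:ladder}
Let $j<n$ be good integers with $n-j$ odd. Then every integer not larger than $n$ is good.
\end{Lemma}
\Proof Let $i$ be good. If $v\in H_{i-2}$ then $(I-A)^{-1}v=[X]$ with $X\in\cH^i$, and $v=[X-\partial^2X]$ by (\ref{eq:module}). So $i-2$ is good.

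Now let $i$ be good and $i+2\le n$. We show that $i+2$ is good. Given $v\in H_{i+2}$, write $(I-A)v=[X]$ with $X\in\cH^i$. Fix an even $\phi\in C_c^\infty(-\ell,\ell)$ with $\int\phi(t)\cosh t\dd t=1$, and put $y=\langle X,\cosh\rangle\in U$. The even distribution $X-\phi y$ annihilates $e^{t}$ and $e^{-t}$. Therefore
\[
Y=\tfrac12e^{-|t|}*(X-\phi y)
\]
vanishes for $|t|>\ell$. So $Y\in\cH^{i+2}$, and $Y-\partial^2Y=X-\phi y$. It follows that
\[
(I-A)(v-[Y])=[\phi y]=\tfrac12\tilde\phi(\cA)By\in H_\infty .
\]
Hence $v-[Y]\in H_n\subseteq\cR_n\subseteq\cR_{i+2}$, and $v\in\cR_{i+2}$.

Starting from $j$, the second step shows that $n-1$ is good. The first step then applies to $n$ and to $n-1$.\fine

\section{The control operator of the system with memory}\label{s:memory}

Let $\cW$ be the set of the real functions $g$ on $(0,\infty)$ such that $\|g\|_\sigma=\int_0^\infty e^{-\sigma t}|g(t)|\dd t$ is finite for some $\sigma$. These norms are submultiplicative under convolution, and $\|g\|_\sigma\to0$ as $\sigma\to+\infty$.

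\begin{Lemma}\label{l:lagr}
Let $g\in\cW$ and $g^\sharp(t)=\sum_{n\ge1}(-t)^{n-1}g^{*n}(t)/n!$. Then $g^\sharp\in\cW$. For every large real $\lambda$, the number $\zeta=\lambda-\hat g(\lambda)$ satisfies $\lambda=\zeta+\widehat{g^\sharp}(\zeta)$.
\end{Lemma}
\Proof Choose $\sigma$ with $\|g\|_\sigma<1$. Since $t^{n-1}e^{-t}\le(n-1)!$, the series converges in the norm $\|\cdot\|_{\sigma+1}$. Its Laplace transform is
\[
\sum_{n\ge1}\frac1{n!}\Big(\frac{\mathrm d}{\mathrm d\zeta}\Big)^{n-1}\hat g(\zeta)^n .
\]
If $\zeta>\sigma+1$ then $|\hat g|<1$ on the closed disc of centre $\zeta$ and radius $1$. By Lagrange's inversion theorem, the equation $\lambda=\zeta+\hat g(\lambda)$ has exactly one root in this disc, namely $\zeta+\widehat{g^\sharp}(\zeta)$.\fine

Suppose first that $M\in\cW$. For large $\sigma$, the map $p\mapsto\frac12\big(M+a^2+1*(2ap+p*p)\big)$ is a contraction of the unit ball of $\|\cdot\|_\sigma$, because $\|1\|_\sigma=1/\sigma$. So (\ref{eq:ph}) defines $p\in\cW$ and $h=e^{-at}p^\sharp\in\cW$. The function $p$ is unique on every interval $(0,T)$, since the difference of two solutions solves a homogeneous linear Volterra equation. Hence the restrictions of $p$ and $h$ to $(0,T)$ depend only on that of $M$. By truncation, this defines $p$ and $h$ for every $M\in L^1_{\rm loc}$. It also shows that for fixed $T$ we may assume $M\in\cW$, and we do so.

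For large real $\lambda$ put $\omega=\omega(\lambda)=\lambda-a-\hat p(\lambda)$. From (\ref{eq:ph}) and Lemma~\ref{l:lagr},
\begin{equation}\label{eq:omega}
\omega^2=\lambda^2-2a\lambda-\lambda\hat M(\lambda),\qquad \lambda=\omega+a+\hat h(\omega).
\end{equation}

For $\mu\ge0$ let $z_\mu$ solve
\[
z_\mu''=-\mu^2z_\mu+2az_\mu'+(M*z_\mu)',\qquad z_\mu(0)=0,\quad z_\mu'(0)=1 .
\]
Equivalently, $z_\mu'=1+(2a+1*M-\mu^2t)*z_\mu'$. So $z_\mu'$ is continuous and exponentially bounded, and $\hat z_\mu=(\omega^2+\mu^2)^{-1}$. We put $C_\mu(t)=\cos\mu t$ and $S_\mu=1*C_\mu$ for $t\ge0$, and
\[
(\cV y)(t)=e^{at}y(t)+\int_0^tv_s(t-s)e^{as}y(s)\dd s,\qquad v_s=\sum_{n\ge1}\frac{s^n}{n!}\,p^{*n}.
\]

\begin{Lemma}\label{l:sub}
The operator $\cV$ is an isomorphism of $L^2(0,T;U)$ and is bounded on $L^\infty(0,T)$. Moreover,
\[
z_\mu=\cV S_\mu,\qquad z_\mu'=\cV\,(C_\mu+aS_\mu+h*S_\mu).
\]
\end{Lemma}
\Proof For $s\le T$ we have $|v_s|\le v=\sum_{n\ge1} T^n|p|^{*n}/n!\in\cW$. This gives boundedness. In the $L^2$ norm with weight $e^{-\sigma t}$, the integral operator with kernel $v_s(t-s)$ has norm at most $\|v\|_\sigma$, which is less than $1$ for large $\sigma$. So $\cV$ is invertible.

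We have $1+\hat v_s=e^{s\hat p}$ and $\|v_s\|_\sigma\le e^{s\|p\|_\sigma}$. For $y\in\cW$ and large $\lambda$, Fubini's theorem gives
\[
\widehat{\cV y}(\lambda)=\int_0^\infty e^{-s(\lambda-a-\hat p(\lambda))}y(s)\dd s=\hat y(\omega).
\]
The two formulas follow, since $\hat z_\mu=1/(\omega^2+\mu^2)$ and, by (\ref{eq:omega}), $\lambda\hat z_\mu=(\omega+a+\hat h(\omega))/(\omega^2+\mu^2)$.\fine

In particular, $(1+\mu)|z_\mu|+|z_\mu'|$ is bounded on $[0,T]$ uniformly in $\mu$. Therefore
\begin{equation}\label{eq:sol}
w(t)=\int_0^tz_\cA(s)Bf(t-s)\dd s
\end{equation}
satisfies $(w,w')\in C([0,T];E_{-1})$ and depends continuously on $f$. It is the unique solution of (\ref{eq:abs}), as one sees by projecting on the bounded spectral subspaces of $A$. Initial data $(w_0,w_1)\in E_0$ would add the term $(z_\cA'-2az_\cA)w_0+z_\cA w_1$, whose derivative is $(Az_\cA+M*z'_\cA)w_0+z'_\cA w_1$. This pair stays in $E_0$. So zero initial data are no restriction in the study of controllability.

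Now we put
\begin{equation}\label{eq:L}
k_0(t)=\tfrac12h(|t|)\mathbf 1_{(-T,T)}(t),\qquad k(t)=\sgn(t)k_0(t),\qquad LY=\partial Y+k*Y .
\end{equation}
The operator $L$ is the convolution with an odd distribution of compact support. Let $\mathcal P$ be the space of the pairs of \emph{even} functions $(P,Q)\in H^1(\RR;U)\times L^2(\RR;U)$ such that
\begin{equation}\label{eq:P}
\operatorname{supp}P\subseteq[-T,T],\qquad \operatorname{supp}(Q+LP)\subseteq(-\infty,0].
\end{equation}
The second condition says that $Q=-\sgn(t)LP$. So $Q$ is determined by $P$ and has compact support.

\begin{Lemma}\label{l:reduce}
There is an isomorphism $f\mapsto(P,Q)$ of $L^2(0,T;U)$ onto $\mathcal P$ such that
\[
w(T)=[P],\qquad w'(T)=[Q]+\big(a+\tilde k_0(\cA)\big)[P].
\]
\end{Lemma}
\Proof Let $g=\cV^*\big(f(T-\cdot)\big)$ and $P(t)=\int_{|t|}^\infty g(s)\dd s$. The map $f\mapsto P$ is an isomorphism onto the even $H^1$ functions supported in $[-T,T]$. Put $Q=-\sgn(t)LP$. By (\ref{eq:sol}) and Lemma~\ref{l:sub},
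\[
w(T)=\int_0^TS(t)Bg(t)\dd t=\int_0^TC(t)BP(t)\dd t=[P].
\]
In the same way,
\begin{align*}
w'(T)&=\int_0^T\Big(C(t)+aS(t)+\int_0^th(t-s)S(s)\dd s\Big)Bg(t)\dd t\\
&=\int_0^\infty C(t)B\Big(-P'(t)+aP(t)+\int_t^\infty h(s-t)P(s)\dd s\Big)\dd t .
\end{align*}
For $t>0$ the inner integral in the last line is $(k_0-k)*P$. So the bracket equals $Q+aP+k_0*P$, and we conclude by (\ref{eq:module}).\fine

\section{The proof of the controllability theorems}\label{s:proof}

The main step is the next lemma, which involves only the scalar function $k$. Its proof is given at the end of this section.

\begin{Lemma}\label{l:key}
The index $\kappa$ is finite, and there exist real even distributions $\alpha_1,\beta_1,\alpha_2,\beta_2$ with compact support and with the following properties.
\begin{enumerate}
\item\label{k:supp} $\alpha_i$ is supported in $[-\ell,\ell]$ and $\rho_i=\beta_i-L\alpha_i$ is supported in $(-\infty,-\ell]$.
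\item\label{k:size} For real $\mu\to\pm\infty$,
\[
\tilde\alpha_1=O(|\mu|^{-\kappa-1}),\quad \tilde\beta_1=O(|\mu|^{-\kappa}),\quad \tilde\alpha_2=O(|\mu|^{\kappa}),\quad \tilde\beta_2=O(|\mu|^{\kappa+1}).
\]
\item\label{k:det} $\beta_1*\alpha_2-\alpha_1*\beta_2=\delta$.
\end{enumerate}
\end{Lemma}

From it we obtain a description of $\Lambda_V$ which holds at every time.

\begin{Theorem}\label{t:normal}
Let $T>0$. There are an isomorphism $\mathcal S_V:f\mapsto(X_1,X_2)$ of $L^2(0,T;U)$ onto $\cH^{\kappa+1}\times\cH^{-\kappa}$ and a matrix $G_V$ of even entire functions with $\det G_V=1$ such that
\[
\Lambda_Vf=G_V(\cA)\begin{pmatrix}[X_1]\\ {}[X_2]\end{pmatrix},\qquad\text{hence}\qquad \im\Lambda_V=G_V(\cA)\big(\cR_{\kappa+1}\times\cR_{-\kappa}\big).
\]
For every $r$, $G_V(\cA)$ is an isomorphism of $H_{r+\kappa+1}\times H_{r-\kappa}$ onto $E_r$.
\end{Theorem}
\Proof For $(P,Q)\in\mathcal P$ and $i=1,2$ we define
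\begin{equation}\label{eq:X}
X_i=\beta_i*P+\alpha_i*Q=\rho_i*P+\alpha_i*(Q+LP).
\end{equation}
The first expression shows that $X_i$ is even. By property~\ref{k:size}, it also shows that $X_1\in H^{\kappa+1}$ and $X_2\in H^{-\kappa}$, with continuous dependence on $(P,Q)$. The second expression, with (\ref{eq:P}) and $T-\ell=\ell$, shows that $X_i$ is supported in $(-\infty,\ell]$. Being even, $X_i$ is supported in $[-\ell,\ell]$.

Conversely, for $(X_1,X_2)\in\cH^{\kappa+1}\times\cH^{-\kappa}$ we define
\begin{equation}\label{eq:PQ}
P=\alpha_2*X_1-\alpha_1*X_2,\qquad Q=-\beta_2*X_1+\beta_1*X_2 .
\end{equation}
These distributions are even, and the map is continuous into $H^1\times L^2$. The support of $P$ lies in $[-T,T]$, and
\[
Q+LP=-\rho_2*X_1+\rho_1*X_2
\]
is supported in $(-\infty,0]$. So $(P,Q)\in\mathcal P$. By property~\ref{k:det}, the maps (\ref{eq:X}) and (\ref{eq:PQ}) are inverse to each other.

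Let $\mathcal S_V$ be the map of Lemma~\ref{l:reduce} followed by (\ref{eq:X}). By (\ref{eq:module}) and (\ref{eq:PQ}), the formula for $\Lambda_V$ holds with
\[
G_V=\begin{pmatrix}1&0\\a+\tilde k_0&1\end{pmatrix}
\begin{pmatrix}\tilde\alpha_2&-\tilde\alpha_1\\-\tilde\beta_2&\tilde\beta_1\end{pmatrix},\qquad
G_V^{-1}=\begin{pmatrix}\tilde\beta_1&\tilde\alpha_1\\ \tilde\beta_2&\tilde\alpha_2\end{pmatrix}
\begin{pmatrix}1&0\\-a-\tilde k_0&1\end{pmatrix}.
\]
The last statement follows from property~\ref{k:size} and the boundedness of $\tilde k_0$ on $\RR$.\fine

\paragraph{\underline{The proof of Theorem~\ref{t:main}}.}
By Theorem~\ref{t:normal}, the system with memory is controllable at time $T$ if and only if $\kappa+1$ and $-\kappa$ are good. By Lemma~\ref{l:wave}, the wave equation is controllable of order $\kappa$ if and only if $\kappa+1$ and $\kappa$ are good. By Lemma~\ref{l:ladder}, each of these conditions means that all the integers $n\le\kappa+1$ are good.\fine

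\paragraph{\underline{The proof of Theorem~\ref{t:equiv}}.}
If $\kappa=0$, both $\mathcal S_V$ and $\mathcal S_0$ map $L^2(0,T;U)$ onto $\cH^1\times\cH^0$. So (\ref{eq:equiv}) holds with $J=\mathcal S_0^{-1}\mathcal S_V$ and $G=G_VG_0^{-1}$. Every operation used to build $J$ acts on the time variable through scalar kernels. Hence $J$ is the tensor product of the identity of $U$ with the operator obtained for $U=\RR$. The bounds for $G(\cA)^{\pm1}$ come from pointwise bounds for the entries of $G_V^{\pm1}$ and $G_0^{\pm1}$. So they depend only on $a$, $M$ and $T$.\fine

We note a consequence for bodies that need not be controllable. Fix $r\in\RR$ and a bounded real Borel function $\varrho$. For $\varepsilon\ge0$ define the cost
\[
\mathcal C(\varepsilon)=\sup_{\|y\|_{E_0}\le1}\ \inf\big\{\|f\|_{L^2(0,T;U)}:\ \|\Lambda f-\varrho(\cA)y\|_{E_r}\le\varepsilon\big\}\in[0,+\infty],
\]
and define $\mathcal C_V$ in the same way with $\Lambda_V$. When $\varepsilon=0$, the choices $\varrho=1$, $(1+\mu)^{-\sigma}$ and $e^{-\sigma\mu}$ give the costs of reaching finite energy, smoother and analytic targets. When $\varepsilon>0$ we get the cost of approximate controllability.

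\begin{Corollary}\label{c:cost}
Let $\kappa(T)=0$. There is a constant $c$, which depends only on $a$, $M$ and $T$, such that $\mathcal C_V(c\varepsilon)\le c\,\mathcal C(\varepsilon)$ and $\mathcal C(c\varepsilon)\le c\,\mathcal C_V(\varepsilon)$.
\end{Corollary}
\Proof Let $c_1\geq 1$ bound the norms of $J^{\pm1}$ and $G(\cA)^{\pm1}$. If $\|y\|_{E_0}\le1$ then $y_1=c_1^{-1}G(\cA)^{-1}y$ has norm at most $1$, and
\[
\Lambda_V(c_1J^{-1}f)-\varrho(\cA)y=c_1G(\cA)\big(\Lambda f-\varrho(\cA)y_1\big).
\]
This gives the first inequality with $c=c_1^2$. The second is symmetric.\fine

It remains to prove Lemma~\ref{l:key}. Let $\mathcal I=(-\ell,\ell)$ and let
\[
L_{\mathcal I}:W^{1,1}(\mathcal I)\to L^1(\mathcal I),\qquad L_{\mathcal I}\alpha=(\alpha'+k*\alpha)|_{\mathcal I} .
\]
We put $\cZ=\ker L_{\mathcal I}$ and $\cZ_0=\{\alpha\in\cZ:\alpha(\pm\ell)=0\}$. Up to a translation, $\cZ_0$ is the space of the solutions of (\ref{eq:index}). So $\dim\cZ_0=\kappa$.

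\begin{Lemma}\label{l:chain}
The index $\kappa$ is finite. The range of $L_{\mathcal I}$ is closed and its annihilator is $\cZ_0$. There is an even function $\alpha_1$ such that $\alpha_1,\alpha_1',\dots,\alpha_1^{(\kappa)}$ is a basis of $\cZ$, and the first $\kappa$ of these functions are a basis of $\cZ_0$. Moreover $\alpha_1^{(\kappa)}(\pm\ell)\ne0$.
\end{Lemma}
\Proof The derivative maps $W^{1,1}(\mathcal I)$ onto $L^1(\mathcal I)$ with a one dimensional kernel, and $\alpha\mapsto k*\alpha$ is compact between these spaces. So $L_{\mathcal I}$ is a Fredholm operator of index $1$. For the same reason, its restriction from the even to the odd functions has index $1$.

Since $k$ is odd, $\psi\in L^\infty(\mathcal I)$ annihilates the range if and only if
\[
\int_{\mathcal I}\psi\alpha'=\int_{\mathcal I}(k*\psi)\alpha\qquad\text{for every }\alpha\in W^{1,1}(\mathcal I).
\]
Test functions give $\psi'=-k*\psi$ in $\mathcal I$, and then general $\alpha$ give $\psi(\pm\ell)=0$. The converse is an integration by parts. So the annihilator is $\cZ_0$ and $\kappa<\infty$. The annihilator of the range of the restriction is the odd part of $\cZ_0$. Hence
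\begin{equation}\label{eq:dims}
\dim\cZ=\kappa+1,\qquad \dim\cZ^{\rm even}=\dim\cZ_0^{\rm odd}+1 .
\end{equation}

If $\alpha\in\cZ_0$ then $\alpha\in W^{1,1}(\RR)$. So $k*\alpha\in W^{1,1}(\RR)$, with derivative $k*\alpha'$. Differentiating the equation we find $\alpha'\in\cZ$.

Let $\mathcal Y_0=\cZ$ and $\mathcal Y_i=\{\alpha:\alpha,\dots,\alpha^{(i-1)}\in\cZ_0\}$. The map $\alpha\mapsto\alpha^{(i)}$ sends $\mathcal Y_i$ into $\cZ$, and $\mathcal Y_{i+1}$ is the inverse image of the hyperplane $\cZ_0$. So $\dim\mathcal Y_{i+1}\ge\dim\mathcal Y_i-1$, and $\mathcal Y_\kappa\neq\{0\}$. This space is invariant under reflection. Hence it contains a function $\alpha_1\ne0$ which is even or odd.

For $i\le\kappa$ we have $\alpha_1^{(i)}=\partial^i\alpha_1$, and the Fourier transform shows that these functions are linearly independent. So they give the two bases. If $\alpha_1$ were odd, $\cZ^{\rm even}$ would be spanned by the $\alpha_1^{(i)}$ with $i\le\kappa$ odd, and $\cZ_0^{\rm odd}$ by the $\alpha_1^{(i-1)}$ with the same values of $i$. This contradicts (\ref{eq:dims}), so $\alpha_1$ is even. Finally, $\alpha_1^{(\kappa)}$ is even or odd and does not belong to $\cZ_0$. Hence it vanishes at neither end point.\fine

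\paragraph{\underline{The proof of Lemma~\ref{l:key}}.}
Let $\epsilon=(-1)^\kappa$. We take $\alpha_1$ from Lemma~\ref{l:chain}, normalized by $\alpha_1^{(\kappa)}(-\ell)=1$. Then $\alpha_1^{(\kappa)}(\ell)=\epsilon$.

\emph{Construction of $\alpha_2$.} Choose a real $c$ with $\int\alpha_1(t)e^{ct}\dd t\ne0$, and let $\mathcal Q$ be the span of the functions $t^ie^{ct}$, $0\le i<\kappa$. An element of $\cZ_0$ has the form $\psi=\mathsf p(\partial)\alpha_1$, where $\mathsf p$ is a polynomial of degree less than $\kappa$. If $\psi$ annihilates $\mathcal Q$, the function
\[
\zeta\mapsto\int\psi(t)e^{\zeta t}\dd t=\mathsf p(-\zeta)\int\alpha_1(t)e^{\zeta t}\dd t
\]
has a zero of order at least $\kappa$ at $c$, which forces $\mathsf p=0$. So the pairing of $\cZ_0$ and $\mathcal Q$ is nondegenerate, and $L^1(\mathcal I)=\im L_{\mathcal I}\oplus\mathcal Q$.

Hence there is $\nu\in W^{1,1}(\mathcal I)$ with $L_{\mathcal I}\nu+k(\cdot+\ell)\in\mathcal Q$. This function is the restriction to $\mathcal I$ of $L(\delta_{-\ell}+\nu)$. We put
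\[
\theta=(\partial-c)^\kappa(\delta_{-\ell}+\nu),\qquad \alpha_2=\theta+\check\theta .
\]
Since $(\partial-c)^\kappa$ annihilates $\mathcal Q$, we have $L\theta=0$ in $\mathcal I$. By reflection, $L\alpha_2=0$ in $\mathcal I$ too.

\emph{Supports.} For $i=1,2$, the distribution $L\alpha_i$ is odd and vanishes in $\mathcal I$. Let $\chi$ be a smooth odd function equal to $1$ for $t\ge\ell/2$, and put $\beta_i=\chi L\alpha_i$. Then $\beta_i$ is even and property~\ref{k:supp} holds.

\emph{Asymptotics.} Let $\mathcal O_n$ be the set of the sums $\sum_{i\le n}\partial^ig_i$, where the $g_i$ are integrable with compact support. This set is stable under multiplication by $\chi$ and convolution with $k$, and it contains $\partial^i\delta_{\pm\ell}$ for $i<n$. By the Riemann--Lebesgue lemma, the Fourier transforms of its elements are $o(|\mu|^n)$. Since $\chi$ is locally constant near the support of $L\alpha_i$, the constructions give
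\begin{align*}
\partial^{\kappa+1}\alpha_1&\in\delta_{-\ell}-\epsilon\delta_\ell+\mathcal O_0,&
\partial^{\kappa}\beta_1&\in-(\delta_{-\ell}+\epsilon\delta_\ell)+\mathcal O_0,\\
\alpha_2&\in\partial^\kappa(\delta_{-\ell}+\epsilon\delta_\ell)+\mathcal O_\kappa,&
\beta_2&\in-\partial^{\kappa+1}(\delta_{-\ell}-\epsilon\delta_\ell)+\mathcal O_{\kappa+1}.
\end{align*}
With $d_\pm=e^{i\mu\ell}\pm\epsilon e^{-i\mu\ell}$ we obtain
\begin{equation}\label{eq:asym}
\begin{aligned}
\tilde\alpha_1&=(i\mu)^{-\kappa-1}(d_-+o(1)),&\qquad \tilde\beta_1&=-(i\mu)^{-\kappa}(d_++o(1)),\\
\tilde\alpha_2&=(i\mu)^{\kappa}(d_++o(1)),& \tilde\beta_2&=-(i\mu)^{\kappa+1}(d_-+o(1)).
\end{aligned}
\end{equation}
This proves property~\ref{k:size}.

\emph{The determinant.} The distribution
\[
D=\beta_1*\alpha_2-\alpha_1*\beta_2=\rho_1*\alpha_2-\alpha_1*\rho_2
\]
is even and is supported in $(-\infty,0]$. So it is supported at the origin, and $\tilde D$ is a polynomial. By (\ref{eq:asym}), $\tilde D=d_-^2-d_+^2+o(1)=-4\epsilon+o(1)$. Hence $D=-4\epsilon\delta$. Dividing $\alpha_2$ and $\beta_2$ by $-4\epsilon$ we get property~\ref{k:det}.\fine

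\section{The proof of the properties of the index}\label{s:index}

Let $\Phi(t)=\frac12\int_0^{|t|}h(s)\dd s$. On the real square integrable functions with compact support we consider the symmetric, translation invariant form
\[
q(\psi_1,\psi_2)=\int\psi_1\psi_2\dd t+\iint\Phi(t-s)\psi_1(t)\psi_2(s)\dd s\dd t .
\]
Let $\mathcal D_T$ be the space of the derivatives of the solutions of (\ref{eq:index}). It has dimension $\kappa(T)$. An integration by parts shows that
\begin{equation}\label{eq:DT}
\mathcal D_T=\Big\{\psi\in L^2(0,T):\ \int_0^T\psi=0,\quad \psi+\Phi*\psi=0\ \text{ in }(0,T)\Big\}.
\end{equation}
We shall use the following observation. If $q$ vanishes identically on a subspace $\mathcal D$ of $L^2(0,T_1)$, then
\begin{equation}\label{eq:HS}
\dim\mathcal D\le\int_0^{T_1}\!\!\int_0^{T_1}\Phi(t-s)^2\dd s\dd t\le\frac{T_1^2}4\Big(\int_0^{T_1}|h|\Big)^2 .
\end{equation}
Indeed, every unit vector $\psi\in\mathcal D$ satisfies $\|\Phi*\psi\|_{L^2(0,T_1)}\ge1$, and the double integral is the square of the Hilbert--Schmidt norm of $\psi\mapsto\Phi*\psi$ on $L^2(0,T_1)$.

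\paragraph{\underline{The proof of item~\ref{i:count} of Theorem~\ref{t:index}}.}
Let $T\le T'\le T_1$, $\psi_1\in\mathcal D_T$ and $\psi_2\in\mathcal D_{T'}$. Then $q(\psi_1,\psi_2)=0$, because $\psi_2+\Phi*\psi_2$ vanishes on $(0,T)$. So $q$ vanishes on the sum of the spaces $\mathcal D_T$, $T\le T_1$. By Lemma~\ref{l:chain}, a nonzero solution of (\ref{eq:index}) has a derivative of some order with a nonzero left limit at $T$. Hence no nonzero element of $\mathcal D_T$ vanishes near $T$, and the sum is direct. Now we apply (\ref{eq:HS}).\fine

\paragraph{\underline{The proof of item~\ref{i:cm}}.}
The first step is a variant of a known property of the inverse of $\lambda\mapsto\lambda\varphi(\lambda)$, where $\varphi$ is a complete Bernstein function (see the proof of \cite[Proposition~1]{BKKK}). We give a direct argument.

\emph{Step 1: the function $F(\omega)=1+(a+\hat h(\omega))/\omega$ extends holomorphically to $\operatorname{Re}\omega>0$, with positive real part.} Under (\ref{eq:cm}), $N$ is bounded and $N'$ is integrable, so $M\in\cW$. For large real $\lambda$, (\ref{eq:omega}) reads
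\[
\omega(\lambda)^2=\lambda^2\big(1+\hat R(\lambda)\big)=\frac{\lambda^2}{\Theta(\lambda)},\qquad \Theta(\lambda)=1+\hat N(\lambda)=\int\frac{\lambda}{\lambda+r}\dd m(r).
\]
The argument of $\lambda/(\lambda+r)$ lies between $0$ and $\arg\lambda$. So $\Theta$ is a holomorphic map of $\mathbb C\setminus(-\infty,0]$ into itself. Let $\Sigma=\{|\operatorname{Im}\tau|<\pi\}$, with the complete hyperbolic metric $|\mathrm d\tau|/\cos(\frac12\operatorname{Im}\tau)$. For $\operatorname{Re}\omega>0$ consider the map
\begin{equation}\label{eq:fix}
\Sigma\to\Sigma,\qquad\tau\mapsto\log\omega+\tfrac12\log\Theta(e^\tau).
\end{equation}
By the Schwarz--Pick lemma, $\tau\mapsto\log\Theta(e^\tau)$ does not increase distances. Let $|\arg\omega|\le\pi/2-2\eta$ with $0<\eta\le\pi/4$, and put $\xi=(\pi-|\operatorname{Im}\tau|)/4\in(0,\pi/4]$. At the point $\tau$, the map $\tau\mapsto\log\omega+\tau/2$ multiplies the metric by at most
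\[
\frac{\sin2\xi}{2\sin(\xi+\eta)}\le\frac{\sin\xi}{\sin(\xi+\eta)}\le\frac1{\cos\eta+\sin\eta}<1 .
\]
So (\ref{eq:fix}) is a contraction, locally uniformly in $\omega$. Its fixed point $\tau(\omega)$ is holomorphic, being the locally uniform limit of the iterates. The function $e^{\tau(\omega)}/\omega=\Theta(e^{\tau(\omega)})^{1/2}$ has positive real part. For large real $\lambda$, the fixed point that corresponds to $\omega(\lambda)$ is $\log\lambda$. By (\ref{eq:omega}), $e^{\tau(\omega)}/\omega=F(\omega)$ for large real $\omega$, and this is the required extension.

\emph{Step 2: $q$ is nonnegative on the functions with zero mean.} Let $\psi\in C_c^\infty(0,\infty)$ be real and let
\[
y(t)=\psi(t)+\int_0^t\big(a+2\Phi(t-s)\big)\psi(s)\dd s .
\]
Then $\hat y=F\hat\psi$ in a right half plane. By the Herglotz representation, $|F(\omega)|\le c(1+|\omega|^2)/\operatorname{Re}\omega$, while $\hat\psi$ decays rapidly in vertical strips. So the inversion integral for $y$ can be moved to any line $\operatorname{Re}\omega=\sigma>0$. Parseval's identity gives
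\[
\int e^{-2\sigma t}y\psi\dd t=\frac1{2\pi}\int_\RR\operatorname{Re}F(\sigma+i\mu)\,|\hat\psi(\sigma+i\mu)|^2\dd\mu\ge0 .
\]
As $\sigma\to0$ we get $q(\psi,\psi)+\frac a2\big(\int\psi\big)^2\ge0$. By density and translation, this holds for every square integrable $\psi$ with compact support.

\emph{Step 3.} Suppose that $0\ne\psi\in\mathcal D_T$. Its translates $\psi_s=\psi(\cdot-s)$, $0\le s\le1$, have zero mean and satisfy $q(\psi_s,\psi_s)=0$. By Step~2 and the Cauchy--Schwarz inequality, $q$ vanishes on their span. This span is an infinite dimensional subspace of $L^2(0,T+1)$, against (\ref{eq:HS}). So $\kappa(T)=0$.\fine

\paragraph{\underline{The proof of item~\ref{i:all}}.}
We choose
\[
\Phi_n(t)=-\frac1\pi\sum_{j=0}^n\cos\big((n-2j)t\big),\qquad h=2\Phi_n'\ \text{ on }(0,\infty).
\]
Then $\Phi-\Phi_n$ is constant, so $\Phi$ can be replaced by $\Phi_n$ in (\ref{eq:DT}). The functions $e^{i(n-2j)t}$, $0\le j\le n$, are orthogonal on $(0,\pi)$, and $\psi\mapsto-\Phi_n*\psi$ is the orthogonal projection on their span. So $\mathcal D_\pi$ consists of the real elements of this span which have zero mean. The span has dimension $n+1$ and contains $1$ or $\sin t$. Hence $\dim\mathcal D_\pi=n$.

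It remains to find an equation which produces this $h$. Let $a=0$ and
\[
p=-(-h)^\sharp=\sum_{j\ge1}\frac{t^{j-1}}{j!}h^{*j},\qquad M=2p-1*p*p .
\]
By Lemma~\ref{l:lagr} applied to $-h$, for large $\omega$ the number $\lambda=\omega+\hat h(\omega)$ satisfies $\omega=\lambda-\hat p(\lambda)$. The same lemma applied to $p$ then gives $p^\sharp=h$. So (\ref{eq:ph}) holds. On every complex disc centred at $0$ we have $|h^{*j}(t)|\le c^j|t|^{j-1}/(j-1)!$, so $p$ is entire. The required equation is (\ref{eq:K}) with $b=M(0)$ and $K=M'$.\fine

\paragraph{\underline{The proof of Corollary~\ref{c:times}}.}
By Lemmas~\ref{l:wave} and~\ref{l:ladder}, controllability of order $\kappa$ implies controllability of order $0$. So the statements at time $T$ follow from Theorem~\ref{t:main} and item~\ref{i:cm} of Theorem~\ref{t:index}. For both equations controllability persists at larger times, because a control can be delayed. Given $T'>T$, item~\ref{i:count} provides $T''\in(T,T')$ with $\kappa(T'')=0$. The system with memory is controllable at $T''$, hence at $T'$.\fine

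\begin{Remark}\label{r:closure}\rm
In \cite{P18}, the control operator of Eq.~(\ref{eq:K}) is the closure, as an operator with values in $E_0$, of its restriction to controls that are smooth in time. The control just found at time $T'$ belongs to the domain of this closure. Indeed, it vanishes near $t=0$. For $t\ge T'$, with $f$ extended by zero, $w$ solves a wave equation with data in $E_0$ and source $bw+K*w$, which is continuous in $L^2(\Omega)$. So $(w,w')$ is continuous in $E_0$ for $t\ge T'$. Let $\phi_n$ be mollifiers supported in $(0,1/n)$ and $f_n=\int\phi_n(s)f(\cdot+s)\dd s$. Then $f_n\to f$, and the final states $\int\phi_n(s)(w,w')(T'+s)\dd s$ converge to the target in $E_0$.
\end{Remark}

\section{Examples at the critical time}\label{s:examples}

\paragraph{\underline{The string}.}
Let $\Omega=(0,\ell)$, $\Gamma_1=\{0\}$ and $T=2\ell$. \emph{Then $E_0\cap\im\Lambda_V$ has codimension $\lfloor(\kappa+1)/2\rfloor$ in $E_0$. In particular, the string is controllable at time $T$ if and only if $\kappa(T)=0$.}

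The normalized eigenfunctions are $\varphi_j(x)=\sqrt{2/\ell}\,\cos\big((j-\frac12)\pi x/\ell\big)$. For $X\in\cH^0$ we have $\langle[X],\varphi_j\rangle=\int_0^\ell X\varphi_j$, so $[X]$ is the restriction of $X$ to $(0,\ell)$. Let $n\ge0$ and consider the derivatives of order less than $n$ of a function in $H^n(0,\ell)$. The function belongs to $H_n$ when those of odd order vanish at $0$ and those of even order vanish at $\ell$. It belongs to $\cR_n$ when, in addition, those of odd order vanish at $\ell$. So $\cR_n$ has codimension $\lfloor n/2\rfloor$ in $H_n$. By Lemma~\ref{l:ladder} every $n\le1$ is good, and the claim follows from Theorem~\ref{t:normal}.

The elastic string is controllable at time $T$. Hence the conclusion of Theorem~\ref{t:equiv} fails whenever $\kappa(T)\ne0$.

\paragraph{\underline{Three dimensional bodies}.}
Let $\Omega\subseteq\RR^3$ have smooth boundary, and let $\Gamma_1=\partial\Omega$ and $T_*=\operatorname{diam}\Omega$. \emph{The system with memory is controllable at time $T$ if $T>T_*$, or if $T=T_*$ and $\kappa(T_*)=0$. For a ball these are the only cases.} In particular, a ball with a relaxation modulus (\ref{eq:cm}) is controllable precisely when $T\ge T_*$. For a ball, $T_*$ is the time $T_0$ of Theorem~\ref{t:old}.

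For sufficiency we show that the wave equation is controllable at time $T_*$, by Russell's extension method \cite{Russell}. We use two known facts.
\begin{itemize}
\item The finite energy solutions of the wave equation in $\RR^3$ are the functions $u(x,t)=\int_{\mathbb S^2}F(x\cdot\vartheta-t,\vartheta)\dd\vartheta$ with $F\in L^2(\RR\times\mathbb S^2)$, see \cite[Ch.~IV]{LP}.
\item If $u\in H^1_{\rm loc}(\RR^4)$ solves the wave equation, then its normal derivative on $\partial\Omega\times\RR$ is locally square integrable, see \cite{Tataru}.
\end{itemize}
Extend a target in $E_0$ to finite energy data on $\RR^3$, assigned at $t=0$, and let $F$ represent the solution. The set $\Omega_\vartheta=\{x\cdot\vartheta:x\in\Omega\}$ is an open interval of length at most $T_*$. The state in $\Omega$ at time $t$ depends only on the values $F(s,\vartheta)$ with $s\in\Omega_\vartheta-t$. We replace $F$ by zero for $s\notin\Omega_\vartheta$. The new solution has the same state in $\Omega$ at $t=0$, and zero state at $t=-T_*$. Its normal derivative is the required control.

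Now let $\Omega$ be the ball $|x|<r_0$ and let $\ell\le r_0$. The constant $1$ belongs to $H_\infty$. Suppose that $[X]=1$ with $X\in\cH^1$. Averaging over rotations, we may assume that $X(t)$ is constant on the sphere. Then $[X]$ is the displacement produced at time $\ell$ by the radial traction $-X'(\ell-t)$. Explicitly, $[X](x)=Y(\ell+|x|-r_0)/|x|$, where
\[
Y(t)=0\quad(t\le0),\qquad \frac{Y'(t)}{r_0}-\frac{Y(t)}{r_0^2}=-X'(\ell-t)\quad(0<t<\ell).
\]
If $\ell<r_0$ then $[X]$ vanishes near the centre, a contradiction. So the integer $1$ is not good, and neither system is controllable. If $\ell=r_0$ and $X\in\cH^2$, then $Y\in C^1$ and $Y'(0)=0$. Thus $[X](x)\to0$ as $x\to0$, again a contradiction. So the integer $2$ is not good, and the wave equation is not controllable of any positive order at time $T_*$. Necessity follows from Theorem~\ref{t:main}.

\begin{Remark}\label{r:dir}\rm
A Dirichlet control on a smooth region is described by an operator $B_D\in\mathcal L(U,H_{-2})$, where $A$ is now the Dirichlet Laplacian. Our results apply with $B=(I-A)^{-1/2}B_D$, i.e.\ with the target spaces $E_j$ replaced by $E_{j-1}$. Consider a string of length $T/2$ with one end fixed and the displacement of the other end controlled. The final elastic state determines the control up to an additive constant. So the smooth state produced by $\sin(2\pi t/T)$ cannot be reached with a control in $H^2_0(0,T)$, and controllability at time $T$ is lost if $\kappa(T)\ge2$. Therefore the inheritance at the \emph{same} time, stated in Theorem~1 of the preprint version of \cite{P15}, needs a condition on the kernel when that time is critical. The equality of the infima of the control times is not affected.
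\end{Remark}

\begin{thebibliography}{99}

\bibitem{BKKK} J. Burridge, A. Kuznetsov, M. Kwa\'snicki, A. E. Kyprianou, New families of subordinators with explicit transition probability semigroup. \emph{Stochastic Process. Appl.} 124 (2014), 3480--3495. arXiv:1402.1062.

\bibitem{EZ} S. Ervedoza, E. Zuazua, A systematic method for building smooth controls for smooth data. \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1375--1401.

\bibitem{Kim} J. U. Kim, Control of a second-order integro-differential equation. \emph{SIAM J. Control Optim.} 31 (1993), 101--110.

\bibitem{Krein54} M. G. Krein, On a method of effective solution of an inverse boundary problem. \emph{Dokl. Akad. Nauk SSSR} 94 (1954), 987--990.

\bibitem{Krein58} M. G. Krein, Integral equations on a half-line with kernel depending upon the difference of the arguments. \emph{Uspekhi Mat. Nauk} 13 (1958), no.~5, 3--120.

\bibitem{LT} I. Lasiecka, R. Triggiani, Exact controllability of the wave equation with Neumann boundary control. \emph{Appl. Math. Optim.} 19 (1989), 243--290.

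\bibitem{LP} P. D. Lax, R. S. Phillips, \emph{Scattering Theory}. Academic Press, New York, 1967.

\bibitem{P13} L. Pandolfi, Boundary controllability and source reconstruction in a viscoelastic string under external traction. \emph{J. Math. Anal. Appl.} 407 (2013), 464--479.

\bibitem{P15} L. Pandolfi, Sharp control time for viscoelastic bodies. \emph{J. Integral Equations Appl.} 27 (2015), 103--136. Preprint version arXiv:1305.1477.

\bibitem{P17} L. Pandolfi, Controllability of isotropic viscoelastic bodies of Maxwell--Boltzmann type. \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 1649--1666.

\bibitem{Psurvey} L. Pandolfi, Linear systems with persistent memory: an overview of the bibliography on controllability. arXiv:1804.01865 (2018).

\bibitem{P18} L. Pandolfi, Controllability of a linear system with persistent memory via boundary traction. arXiv:1809.07557 (2018).

\bibitem{Pbook} L. Pandolfi, \emph{Systems with Persistent Memory: Controllability, Stability, Identification}. Interdisciplinary Applied Mathematics 54, Springer, 2021.

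\bibitem{Pruss} J. Pr\"uss, \emph{Evolutionary Integral Equations and Applications}. Birkh\"auser, Basel, 1993.

\bibitem{Russell} D. L. Russell, A unified boundary controllability theory for hyperbolic and parabolic partial differential equations. \emph{Stud. Appl. Math.} 52 (1973), 189--211.

\bibitem{Tataru} D. Tataru, On the regularity of boundary traces for the wave equation. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)} 26 (1998), 185--206.

\end{thebibliography}
\end{document}
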